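\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Age of Information Scaling in Large Networks with Mega Update Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buyukates, Soysal and Ulukus showed that $n$ source-destination (S-D) pairs in a fixed area can achieve an average age of $O(n^{\alpha(h)}\log n)$ per user, where $\alpha(h)=\frac{1}{3\cdot 2^h+1}$ and $h$ counts levels of hierarchical cooperation. In their model, link delays are independent and exponential, a delay does not depend on how many updates a packet carries, and feedback takes no time. We give a short proof of a stronger bound in the same model. One packet is handed repeatedly to the first new node that receives it, collects an update at each stop, and is then broadcast. If all link rates are at least $\lambda$, every pair has average age at most $9\log 2/\lambda$, for every $n$ and every placement of the nodes. The argument needs no cells, hierarchy or simultaneous transmissions. We also give a brief proof of the original bound for the hierarchical scheme itself, for fixed $h$ and with high probability over the placement.
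\end{abstract}

\section{Introduction}

A receiver that monitors a remote process needs its information to be recent. Age of information measures this: if the newest update available at time $t$ was generated at time $u(t)$, the age is $\Delta(t)=t-u(t)$. Reference \cite{Survey} surveys the subject.

The question of how age grows with the size of a network parallels the study of throughput scaling begun by Gupta and Kumar \cite{Gupta}, where hierarchical cooperation was introduced by Ozgur, Leveque and Tse \cite{Ozgur}. For a single source, contacts between users give logarithmic age \cite{Ioannidis}. A multicast source obtains constant age by waiting for only some of its receivers \cite{Zhong}, and a gossip network obtains constant version age by letting only its freshest node transmit \cite{Mitra}.

Here every one of the $n$ nodes is a source with its own destination. The closest works are by Buyukates, Soysal and Ulukus. In \cite{BSU1} they introduced \emph{mega update packets}, which carry the updates of many sources, and obtained an average age of $O(n^{1/4}\log n)$ with a three-phase scheme. In \cite[Theorem~3]{BSU2} they showed that, with $h$ levels of hierarchy, one can achieve
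\begin{align}
\Delta=O\big(n^{\alpha(h)}\log n\big),\qquad \alpha(h)=\frac{1}{3\cdot 2^h+1}, \label{target}
\end{align}
and they stated $O(\log n)$ as the limit for large $h$. The journal version is \cite{BSU3}. The proof in \cite{BSU2} uses nested cells, spatial reuse and MIMO-like transmissions. For $h=1$ it bounds seven stage durations by sums of order statistics, computes their moments and balances the exponents. It then passes to general $h$ by scale invariance.

In this paper, we prove that (\ref{target}) is achievable by showing that $\Delta=O(1)$ is achievable in the same model (Theorem~\ref{thm:main}). The proof rests on one observation. While a packet is being offered to all nodes that have not yet held it, each of them obtains it at rate at least $\lambda$, the smallest link rate, no matter how often the packet changes hands. A travelling packet therefore collects any given source's update within a constant time with probability at least $1/2$. Like \cite{BSU2}, this relies on exponential delays that do not depend on packet size, and on instantaneous feedback. Since (\ref{target}) can also be read as a statement about the three-phase scheme in particular, Section~\ref{sec:note} proves that statement separately (Theorem~\ref{thm:hier}).

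The ingredients of our scheme have precedents. Mega update packets and the session-based age formula are taken from \cite{BSU1}, and not waiting for the slowest receivers is the idea of \cite{Zhong}. Tokens that carry an aggregate are used in \cite{Saligrama,EZAG}; in \cite{EZAG} the token prefers the least visited nodes and its final content is flooded back. Choosing a relay from the nodes that happen to receive a packet is opportunistic routing \cite{ExOR}. With equal link rates, our packet follows the nearest-neighbor tour of a randomly weighted complete graph, which is studied in \cite{NN}. We are not aware of earlier work that combines these ideas to obtain constant age for $n$ S-D pairs. Our proofs use no result from these papers.

\section{System Model and Age Metric} \label{sec:model}

We use the model of \cite{BSU2}. There are $n\geq 2$ nodes, placed independently and uniformly in a square of fixed area and matched at random into $n$ S-D pairs. A source can generate an update at any time. We condition on the placement and the pairing. Transmissions obey three rules.

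{\bf (A1) Delays.} Each time node $u$ transmits a packet, each intended receiver $v$ obtains it after a fresh, independent exponential delay of rate $\lambda_{uv}$, provided that the transmission lasts that long. The rate does not depend on the number of updates in the packet, and $\lambda_{uv}\geq\lambda$ for a constant $\lambda>0$.

{\bf (A2) Feedback.} A transmission can be stopped at any time, in particular at the earliest reception in a given set of nodes, and the next transmission can start at once.

{\bf (A3) Interference.} Nodes that jointly send the same packet do not interfere with each other. Otherwise the protocol model of \cite{Gupta} applies: every other active transmitter must be at least $1+\gamma$ times as far from a receiver as its own transmitter is, where $\gamma>0$ is a constant.

In \cite{BSU2}, each $\lambda_{uv}$ is one of finitely many constants, determined by the smallest cell that contains $u$ and $v$; we take $\lambda$ to be their minimum. The same constants apply there to single updates and to mega update packets, which hold $n^b$ updates with $0<b\leq 1$. Stopping at the earliest reception, at no cost, is how the MIMO-like steps of \cite{BSU2} operate. Rule (A3) matters only in Section~\ref{sec:note}.

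The average age of a pair with age process $\Delta(t)$ is
\begin{align}
\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt,
\end{align}
where $\Delta(0)$ is finite. All logarithms are natural.

\section{Age Analysis of a Single S-D Pair} \label{sec:age}

We need only the standard sawtooth estimate, which is the upper-bound form of the age formula in \cite{BSU1,BSU2}.

\begin{lemma} \label{lem:age}
Let $0=T_0<T_1<\cdots$ be random times, let $Y_j=T_j-T_{j-1}$, and suppose that $\Delta(T_j)\leq D_j$ for $j\geq1$. If the pairs $(D_j,Y_j)$ are i.i.d.\ copies of $(D,Y)$, with $E[D]$ and $E[Y^2]$ finite, then almost surely
\begin{align}
\Delta\leq E[D]+\frac{E[Y^2]}{2E[Y]}. \label{age}
\end{align}
\end{lemma}

\begin{Proof}
Age grows with slope at most one, so its integral over $[T_j,T_{j+1}]$ is at most $D_jY_{j+1}+Y_{j+1}^2/2$. These bounds have mean $E[D]E[Y]+E[Y^2]/2$. They are i.i.d.\ along even $j$ and along odd $j$, so their average converges to this mean by the strong law of large numbers. Dividing by $\lim_j T_j/j=E[Y]$ gives (\ref{age}).
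\end{Proof}

\section{Proposed Transmission Scheme} \label{sec:scheme}

\subsection{Outline of the Scheme}

Passing a packet through all nodes in a prescribed order takes time of order $n$, because each hop waits for one particular link. We let the fastest link choose the next node, so that all remaining nodes wait for the packet concurrently.

Waiting for the very last node would still take time of order $\log n$. This is unnecessary, since a pair has small average age as soon as it is served in a constant fraction of the sessions. We therefore end both the collection and the broadcast at a fixed deadline.

\subsection{Detailed Description of the Scheme}

Let $\tau=(\log 2)/\lambda$, so that $e^{-\lambda\tau}=1/2$. Time is divided into sessions, each made of two phases of length $\tau$. Every source generates an update at the start of each session.

{\bf Phase~I. Collecting the updates:} Node $1$ puts its update in a new packet and is the first \emph{holder}. The holder transmits the packet to all nodes that have not yet held it. The first of them to receive it adds its own update and becomes the holder, and the previous holder stops. If every node has held the packet, the last one waits for the phase to end.

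{\bf Phase~II. Broadcasting the packet:} The node that holds the packet at the end of Phase~I transmits it to all other nodes for $\tau$ units of time.

At most one node transmits at any moment, so there is no interference.

\begin{theorem} \label{thm:main}
Assume (A1) and (A2). For every $n\geq2$, every placement and every pairing, the proposed scheme gives each S-D pair, almost surely,
\begin{align}
\Delta\leq\frac{9\log 2}{\lambda}. \label{main}
\end{align}
In particular, an average age of $O(n^{\alpha(h)}\log n)$ per user is achievable for every $h\geq0$, and so is $O(\log n)$.
\end{theorem}

\begin{Proof}
Fix a pair $(s,d)$ and a session. Let $q(t)$ be the probability that $s$ has not held the packet by time $t$ of Phase~I. The current holder and the set of past holders form a finite-state Markov chain. In every state in which $s$ has not yet held the packet, the packet moves to $s$ at rate $\lambda_{us}\geq\lambda$, where $u$ is the current holder. Hence
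\begin{align}
q'(t)\leq-\lambda q(t),\qquad\text{so}\qquad q(\tau)\leq e^{-\lambda\tau}=\tfrac12.
\end{align}
Whatever happens in Phase~I, node $d$ either is the final holder or receives the packet in Phase~II with probability at least $1-e^{-\lambda\tau}=1/2$.

Call the session \emph{successful} if the final packet contains the update of $s$, and $d$ has this packet when the session ends. By the above, sessions are successful with a common probability $p\geq1/4$, and they are independent by (A1).

Apply Lemma~\ref{lem:age} with $T_j$ the end of the $j$th successful session. Then $D=2\tau$ and $Y=2\tau G$, where $G$ is geometric with $E[G]=1/p$ and $E[G^2]=(2-p)/p^2$. Therefore
\begin{align}
\Delta\leq 2\tau+\tau\,\frac{2-p}{p}=\tau+\frac{2\tau}{p}\leq 9\tau,
\end{align}
which is (\ref{main}). The last claim follows from $\log 2\leq\log n\leq n^{\alpha(h)}\log n$.
\end{Proof}

This completes the proof that (\ref{target}) is achievable, with the single constant $9/\lambda$ for all $h$ and $n$.

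\section{Note on the Three-Phase Scheme} \label{sec:note}

A session of our scheme may use a packet of $n$ updates and $n-1$ changes of holder. The model charges for neither, and we do not claim (\ref{main}) for a model that does. With its optimal parameters, the scheme of \cite{BSU2} has packets of only $O(n^{1/3})$ updates, so its performance is of separate interest. We now prove (\ref{target}) for that scheme. A bound on the remaining session time replaces the moment calculations. Theorem~\ref{thm:main} does not depend on this section.

Fix $h$, write $\alpha=\alpha(h)$, and put $m_i=n^{2^{h-i}\alpha}$ for $0\leq i\leq h$. Then
\begin{align}
m_h=n^{\alpha},\qquad m_i=m_{i+1}^2,\qquad n/m_0^3=n^{\alpha}. \label{sizes}
\end{align}
Cut the network into $\lceil\sqrt{n/m_0}\,\rceil^2$ equal squares, the cells of level $0$. For $i<h$, cut each cell of level $i$ into $\lceil\sqrt{m_{i+1}}\,\rceil^2$ equal squares, its subcells, which have level $i+1$.

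The scheme is built from the following \emph{level-$i$ routine}, which runs in all cells of level $i$.
\begin{itemize}
\item If $i=h$, the nodes of a cell take turns. Each sends its updates, as one packet, until all other nodes of the cell have received it.
\item If $i<h$, first run the level-$(i+1)$ routine. Next the subcells take turns: all nodes of one subcell send their common packet until some node in each other subcell of the cell has received it. Then run the level-$(i+1)$ routine again.
\end{itemize}
By induction, the routine gives each node all the updates that were held in its cell.

Phase~I is the level-$0$ routine. In Phase~II the cells of level $0$ take turns: all nodes of one cell send its mega update packet until some node in each of its destination cells has it. Phase~III is the level-$0$ routine applied to the updates addressed to each cell. In that phase \cite{BSU2} omits receivers that do not need a packet; our bound holds with or without this omission. One session of the three phases delivers all updates generated at its start.

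Cells that work in parallel are synchronized turn by turn, as in the version of the scheme evaluated in \cite{BSU2}. To satisfy (A3), color the cells of each level by their two grid coordinates modulo $K=\lceil1+\sqrt2(1+\gamma)\rceil$, and split each parallel turn into $K^2$ turns, one per color. Cells of side $\ell$ have diameter $\sqrt2\ell$, and two of the same color are at least $(K-1)\ell\geq(1+\gamma)\sqrt2\ell$ apart, as required. For $\gamma\leq\sqrt2-1$ this is the 9-TDMA schedule of \cite{Ozgur,BSU2}.

\begin{theorem} \label{thm:hier}
Assume (A1)--(A3) and fix $h\geq0$. With probability tending to one over the placement as $n\to\infty$, the three-phase scheme with $h$ hierarchy levels gives each S-D pair, almost surely, an average age of $O(n^{\alpha(h)}\log n)$. The implied constant depends only on $h$, $\lambda$ and $\gamma$.
\end{theorem}

\begin{Proof}
The number $N$ of nodes in a cell of level $i$ is binomial with mean $\mu=\Theta(m_i)$, and $m_i\geq n^\alpha$. Apply the Chernoff bound $P(|N-\mu|>\mu/2)\leq2e^{-\mu/12}$ to each of the $O(n)$ cells. With probability tending to one, every cell of level $i$ has $\Theta(m_i)$ nodes, for all $i$. Fix such a placement.

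A turn waits for at most $n$ disjoint targets, each a node or a cell. Give the turn \emph{weight} $1/k$, where $k$ is a lower bound on the number of active links into each target. We can take $k=1$ when single nodes send, and $k=\Theta(m_i^2)$ when cells of level $i$ send. The total weight $W_i$ of the level-$i$ routine then satisfies
\begin{align}
W_h=O(m_h),\qquad W_i\leq2W_{i+1}+O\big(m_{i+1}/m_{i+1}^2\big).
\end{align}
Thus $W_0=O(m_h)$. Phase~II has $O(n/m_0)$ turns, so by (\ref{sizes}) a session has weight $W=2W_0+O(n/m_0^3)=O(n^\alpha)$.

A turn of weight $1/k$ lasts for the maximum of at most $n$ independent exponentials of rate at least $k\lambda$. Its mean length is therefore at most $H_n/(k\lambda)$, where $H_n=\sum_{j=1}^n1/j$. By memorylessness, the same bound holds for what remains of a turn in progress. Hence, at any moment, the conditional mean of the remaining session time is at most $B=WH_n/\lambda$. In terms of the session length $Y$,
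\begin{align}
E[(Y-t)^+]\leq B\,P(Y>t),\qquad t\geq0.
\end{align}
Setting $t=0$ gives $E[Y]\leq B$, and integrating over $t$ gives $E[Y^2]/2\leq B\,E[Y]$. Lemma~\ref{lem:age}, with $T_j$ the end of session $j$ and $D=Y$, now yields $\Delta\leq2B=O(n^\alpha\log n)$.
\end{Proof}

The constant in this proof grows with $h$, so Theorem~\ref{thm:hier} makes no claim about the limit $h\to\infty$. That the limiting order $O(\log n)$ is achievable follows from Theorem~\ref{thm:main}.

\end{document}
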